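# Bounded Random Features for Deep Kernels on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which dot-product kernels have exact random features bounded independently of the dimension, when the Taylor coefficients decay at a polynomial or stretched exponential rate. For ReLU networks the answer depends on depth: the optimal bound has order $\sqrt d$ with one hidden layer, and is an absolute constant with two or more.

## 1. Introduction

A random feature representation writes a kernel as $\mathbb E\,\psi(x)\overline{\psi(y)}$. The basic guarantees for learning with such features assume that $|\psi|$ is uniformly bounded, and the number of samples they require grows with the bound [11, 12, 15]. For the Gaussian kernel, Fourier features meet this assumption in every dimension.

Much less is known for the kernels of neural networks [3, 5, 7]. Daniely, Frostig, Gupta and Singer [4] construct features for compositional kernels by multiplying features of the input kernel, which works well when the latter are bounded by one. They also prove that the best bound for the inner product on $S^{d-1}$ is $\sqrt{d/2}$. A product of $k$ such features is bounded only by $(d/2)^{k/2}$, and for ReLU networks $k$ is unbounded. The other constructions known to us are approximate [19] or come with no dimension-free bound [6, 8, 17]. This leaves open which compositional kernels on the sphere have exact features with a dimension-free bound, and in particular whether the ReLU neural tangent kernel (NTK) does.

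Our features resemble the random-kernel networks of Tian [18], where the inner kernel is composed deterministically and only a bounded outermost layer is sampled. We observe that the bound on such a feature does not depend on the inner kernel. The inner kernel can therefore be chosen to cancel the distortion made by the outer nonlinearity, and further layers can be inserted below it at no cost. One of our lower bounds also resembles that of [18] in limiting slopes along one-dimensional slices. No theorem of [18] is used.

Compensating in advance for a nonlinearity is an idea of Krivine [9]; see also [14]. Sampling a Taylor degree comes from [4, 8], and the matrix products of Section 3 are a form of tensor-train projection [13]. Expansions of the ReLU kernels at $\pm1$ were used in [1, 2].

Let $B_d(\kappa)$ be the infimum of $\sup|\psi|^2$ over exact representations of $\kappa(\langle x,y\rangle)$ on $S^{d-1}$. For the normalized ReLU kernel or NTK with $L$ hidden layers, we prove
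$$
B_d=\frac d4+O(1)\quad(L=1),\qquad\qquad B_d=O(1)\quad(L\ge2),
$$
with absolute constants. For each fixed $L\ge2$ there are bounded features that use $O(1)$ Gaussian projections of the input on average. A single projection is never enough. To our knowledge, these are the first exact features with a dimension-free bound for deep ReLU kernels.

More generally, under the decay assumptions of Section 4, $B_d(\kappa)$ has order $d$ if the even or the odd part of $\kappa$ is a nonconstant polynomial, and is bounded otherwise. This covers softplus and SiLU networks as well. We show that some decay assumption is necessary. We do not classify kernels with geometric or faster decay, such as that of GELU.

**Organization.** Section 2 gives the definitions and the rules for combining features. Section 3 treats the ReLU kernels. Section 4 proves the general dichotomy.

## 2. Bounded Features and Kernel Composition

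**Settings.** Let $d\ge3$, and let $\mathcal K$ be the set of series $\kappa(t)=\sum_{k\ge0}a_kt^k$ with $a_k\ge0$ and $\kappa(1)<\infty$. The *parity parts* of $\kappa$ are $\frac12(\kappa(t)\pm\kappa(-t))$. We write $f\succeq g$ if $f-g$ has nonnegative coefficients. The letters $c,C$ denote positive constants that never depend on $d$.

A *scheme* for $\kappa$ is a jointly measurable random function $\psi\colon S^{d-1}\to\mathbb C$ such that
$$
\mathbb E\,\psi(x)\overline{\psi(y)}=\kappa(\langle x,y\rangle),\qquad x,y\in S^{d-1}.
$$
Let $B_d(\kappa)$ be the infimum of all $b$ for which some scheme satisfies $|\psi|^2\le b$. Clearly $B_d(\kappa)\ge\kappa(1)$. In this notation, the result of [4, Section 4] is
$$
B_d(t)=d/2. \tag{2.1}
$$

Let $X$ be standard Gaussian in $\mathbb R^N$. For square-integrable $F\colon\mathbb R^N\to\mathbb R$, let $W_j(F)$ be the squared norm of the degree-$j$ part of its Hermite expansion. We use two standard identities [10]:
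$$
\mathbb E\,F(X)F(Y)=\sum_jW_j(F)\,t^j, \tag{2.2}
$$
$$
\mathbb E\,\|\nabla^mF(X)\|_{\rm HS}^2=\sum_jj(j-1)\cdots(j-m+1)\,W_j(F). \tag{2.3}
$$
In (2.2), $Y$ is a $t$-correlated copy of $X$. In (2.3), $F$ is $C^m$ with derivatives of polynomial growth.

A *projection scheme* has the form
$$
\psi(x)=F(\langle w_1,x\rangle,\dots,\langle w_N,x\rangle),
$$
where $(N,F)$ is random and the $w_i$ are standard Gaussian vectors, independent of each other and of $(N,F)$. By (2.2), it represents $\kappa$ in all dimensions at once if $\mathbb E\,W_j(F)=a_j$ for every $j$.

**Lemma 2.1.** *Let all kernels below belong to $\mathcal K$.*

1. *Suppose $\kappa=\sum_ic_i\kappa_i$ with $c_i\ge0$, and $\kappa_i$ has a scheme with $|\psi_i|^2\le b_i$. If $b=\sum_ic_ib_i<\infty$, then $\kappa$ has a scheme with $|\psi|^2\le b$. The same holds for integrals in place of sums, and for projection schemes.*
2. *$B_d(fg)\le B_d(f)B_d(g)$.*
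3. *If $f$ has a projection scheme with $F^2\le b$, and $g(1)=1$, then $B_d(f\circ g)\le b$.*
4. *If $f$ is a parity part of $\kappa$, then $B_d(f)\le B_d(\kappa)$.*

*Proof.* For (1), choose $i$ with probability $c_ib_i/b$ and output $\sqrt{b/b_i}\,\psi_i$. For (2), multiply independent features.

For (3), write $g=\sum g_kt^k$ and replace $\langle w_i,x\rangle$ by
$$
Z_i(x)=\sum_k\sqrt{g_k}\,\langle G_{i,k},x^{\otimes k}\rangle ,
$$
where the $G_{i,k}$ are independent standard Gaussian tensors. Set $Z_i(x)=0$ if the series diverges, which for each $x$ has probability zero. Then $Z_i(x),Z_i(y)$ are standard and jointly Gaussian with correlation $g(\langle x,y\rangle)$, so (2.2) applies.

For (4), use $\frac12(\psi(x)\pm\psi(-x))$. ∎

## 3. Depth Separation in the Feature Bound: The ReLU Case

This section treats ReLU networks, where the features can also be made inexpensive to evaluate. The argument has three steps. We first construct bounded features whose kernels are almost monomials. We then remove the errors by solving a triangular system, leaving the slowly decaying part of the kernel to Fourier features. Last, we rule out features of a single projection by analytic continuation.

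The normalized ReLU kernel [3] is
$$
R(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}
=\frac1\pi+\frac t2+\frac1\pi\sum_{i\ge0}\binom{2i}{i}\frac{t^{2i+2}}{4^i(2i+1)(2i+2)} ,
$$
and $R'(t)=1-\frac1\pi\arccos t$. Put $K^{(0)}=\Theta^{(0)}=t$. The network kernel and the NTK with $L$ hidden layers are
$$
K^{(L)}=R\circ K^{(L-1)},\qquad
\Theta^{(L)}=\Theta^{(L-1)}\cdot\big(R'\circ K^{(L-1)}\big)+K^{(L)}, \tag{3.1}
$$
as in [19]. Thus $K^{(L)}(1)=1$ and $\Theta^{(L)}(1)=L+1$.

**Lemma 3.1.** *Let $k\ge1$, $0<\eta\le1$ and $\ell=\log(2k/\eta)$. There is $F\colon\mathbb R^N\to\mathbb R$, computable in $O(N)$ arithmetic operations, with $N\le Ck^3\ell^2$, $F^2\le C\ell$, and*
$$
W_k(F)=1,\qquad W_j(F)\le\eta j^{-5}\quad(j>k).
$$
*Moreover, $W_j(F)=0$ unless $j\ge k$ and $j\equiv k\pmod 2$. The constant $C$ is absolute.*

*Proof.* Let $q\ge10$ be an integer to be chosen, and put $n=kq$ and $N=kn^2$. Arrange the $N$ Gaussian variables, divided by $\sqrt n$, into $n\times n$ matrices $M_1,\dots,M_k$. Set
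$$
P=\sqrt n\;e_1^\top M_k\cdots M_1e_1 .
$$
Since $P$ is multilinear, its Hermite expansion has pure degree $k$.

If $S$ is a product of $r\le k$ distinct matrices $M_i$ and $u$ is a unit vector, then $\|Su\|^2$ is distributed as a product of $r$ independent copies of $\chi_n^2/n$. Now $\mathbb E(\chi^2_n/n)^q=\prod_{i<q}(1+2i/n)\le e^{q^2/n}$. Hence
$$
\mathbb E\|Su\|^{2q}\le e^q,\qquad \mathbb E\|S\|_{\rm HS}^{2q}\le(en)^q, \tag{3.2}
$$
where the second bound follows from the first by Minkowski's inequality.

Given $M_1,\dots,M_{k-1}$, the variable $P$ is centered Gaussian with variance $\|M_{k-1}\cdots M_1e_1\|^2$. So $\mathbb EP^2=1$ and $\mathbb EP^{2q}\le(2eq)^q$. With $T^2=2e^2q$, Markov's inequality gives
$$
\Pr(|P|\ge T)\le e^{-q}. \tag{3.3}
$$

Next let $1\le r\le5$. The tensor $\nabla^rP$ has at most $k^r$ nonzero blocks, one for each ordered choice of $r$ distinct matrices. Removing those matrices cuts the product into $r+1$ independent segments, an empty segment being the identity. The norm of the block is at most $n^{(1-r)/2}$ times the product of the Hilbert–Schmidt norms of the segments. By (3.2),
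$$
\big\|\,\|\nabla^rP\|_{\rm HS}\big\|_{L^{20}}\le k^re^{(r+1)/2}\,n\le C(kn)^r. \tag{3.4}
$$

Fix an even, piecewise polynomial $C^5$ function $\zeta\colon\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$
\widetilde F=P\,\zeta(P/T),\qquad D=\widetilde F-P .
$$
The function $u\mapsto u\zeta(u/T)-u$ vanishes on $[-T,T]$, is at most $|u|$ in modulus, and has its first five derivatives bounded by an absolute constant. The chain rule gives
$$
\|\nabla^5D\|_{\rm HS}\le C\,1_{\{|P|\ge T\}}\sum_{\Pi}\prod_{I\in\Pi}\|\nabla^{|I|}P\|_{\rm HS},
$$
where $\Pi$ runs over partitions of $\{1,\dots,5\}$. By (3.4) and Hölder's inequality, each product has $L^4$ norm at most $C(kn)^5$. With (3.3) and Cauchy–Schwarz we obtain
$$
\mathbb E\|\nabla^5D\|^2_{\rm HS}\le C(kn)^{10}e^{-q/2},\qquad \mathbb ED^2\le Cq\,e^{-q/2}.
$$
Therefore (2.3) yields
$$
\sum_jj^5W_j(D)\le C(k^2q)^{10}e^{-q/2}\le\eta/4,
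$$
if $q=\lceil C'\ell\rceil$ with $C'$ a large absolute constant.

It follows that $W_k(\widetilde F)\ge(1-\frac12)^2=\frac14$, while $W_j(\widetilde F)=W_j(D)$ for $j\ne k$. Take $F=\widetilde F/W_k(\widetilde F)^{1/2}$, so that $F^2\le16T^2$. Finally, $F$ is odd in each $M_i$. Each of its Hermite terms thus has odd degree in each of the $k$ matrices, which proves the last assertion. ∎

**Lemma 3.2.** *Let $\kappa=\sum r_kt^k$, where $k$ runs over one parity class and $c\le(k+1)^5r_k\le C$. Then $\kappa$ has a bounded projection scheme with $\mathbb EN<\infty$.*

*Proof.* All indices lie in the given class. Choose $\eta\in(0,1]$ with $\kappa(1)\eta j^{-5}\le r_j$ for $j\ge1$. Let $F_k$ be given by Lemma 3.1, and let $F_0=1$. Define recursively
$$
c_j=r_j-\sum_{k<j}c_kW_j(F_k).
$$
If $0\le c_k\le r_k$ for all $k<j$, the sum lies between $0$ and $\kappa(1)\eta j^{-5}\le r_j$. By induction, $0\le c_j\le r_j$ for all $j$.

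Since $W_j(F_j)=1$ and $W_j(F_k)=0$ for $k>j$, we have $\sum_kc_kW_j(F_k)=r_j$ exactly. Apply Lemma 2.1(1) with $b_k=C\log(k+2)$. Then $\sum c_kb_k<\infty$, and
$$
\mathbb EN\le C\sum_kr_k\,k^3\log^3(k+2)<\infty. \qquad∎
$$

**Lemma 3.3.** *Let $\kappa$ be $K^{(L)}$ or $\Theta^{(L)}$. If $L\ge1$, the even part of $\kappa$ has a bounded projection scheme with $\mathbb EN<\infty$. If $L\ge2$, so does the odd part.*

*Proof.* Constants may depend on $L$. The even coefficients of $R$ have order $(k+1)^{-5/2}$. Also
$$
K^{(2)}\succeq\tfrac1{2\pi}R^2\succeq\tfrac1{2\pi}\,t\,R_{\rm even},\qquad
\Theta^{(L)}\succeq K^{(L)}\succeq\tfrac12K^{(L-1)} .
$$
So on the parity class under consideration,
$$
a_k\ge c\,(k+1)^{-5/2}. \tag{3.5}
$$

We claim that $\kappa$ is analytic at each point of the closed unit disc other than $\pm1$, and that near $\pm1$ it is a convergent power series in $\sqrt{1\mp t}$. Both properties hold for $R$ and $R'$, by their formulas. Since $R(1)=1$ and the first two coefficients of $R$ are positive, $|R(t)|<1$ whenever $|t|\le1$ and $t\ne1$. At such points all later compositions in (3.1) take place inside the open disc, and the claim follows there.

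Near $t=1$, put $u=\sqrt{1-t}$, so that $|\arg u|\le\pi/4$ on the disc. Since $R'(1)=1$, we have $1-R(t)=u^2h(u)$ with $h$ analytic and $h(0)=1$. Thus $\sqrt{1-R(t)}=u\sqrt{h(u)}$ is analytic in $u$, and the claim follows by induction on $L$.

Subtract from $\kappa$ its singular terms $(1\mp t)^\alpha$ with $\alpha=\frac12,\frac32,\dots,\frac{11}2$. The remainder is $C^6$ on the unit circle, so its coefficients are $O(k^{-6})$. Write $\pi_k(s)=e^{-s}s^k/k!$. The $k$-th coefficient of $(1-t)^\alpha$ is $\Gamma(k-\alpha)/(\Gamma(-\alpha)k!)$, and for every real $\alpha<k$,
$$
\int_0^\infty\pi_k(s)s^{-\alpha-1}ds=\frac{\Gamma(k-\alpha)}{k!}\sim k^{-\alpha-1}\qquad(k\to\infty).
$$
Consequently, on our parity class,
$$
a_k=\int_0^\infty\pi_k(s)p(s)\,ds+O(k^{-6}),
$$
where $p$ is a linear combination of $s^{-3/2},\dots,s^{-13/2}$. By (3.5), the leading term of $p$ is a positive multiple of $s^{-3/2}$ or $s^{-5/2}$. Hence $p(s)>s^{-5}$ for all $s$ beyond some $S_0>0$.

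For $S\ge S_0$ put
$$
r_k(S)=a_k-\int_S^\infty\pi_k(s)\big(p(s)-s^{-5}\big)ds .
$$
For large $k$ the omitted integral over $(0,S)$ is $O(S^k/k!)$, so $r_k(S)\sim k^{-5}$ for each fixed $S$. In particular, only finitely many $r_k(S_0)$ fail to be positive. Each $r_k(S)$ increases to $a_k>0$ as $S\to\infty$. We may therefore fix $S$ so that all $r_k(S)$ are positive, and Lemma 3.2 applies to $\sum r_k(S)t^k$.

What remains is a mixture, with the finite positive measure $(p(s)-s^{-5})ds$ on $[S,\infty)$, of the kernels
$$
\sum_{k\text{ even}}\pi_k(s)t^k=e^{-s}\cosh st\qquad\text{or}\qquad\sum_{k\text{ odd}}\pi_k(s)t^k=e^{-s}\sinh st .
$$
These have the features $\cos(\sqrt s\langle w,x\rangle)$ and $\sin(\sqrt s\langle w,x\rangle)$. Lemma 2.1(1) completes the proof. ∎

Call a scheme a *ridge scheme* if $\psi(x)=\varphi(\langle v,x\rangle)$, where the function $\varphi$ and the vector $v$ have an arbitrary joint law, which may depend on $d$. Fourier features and the first-layer atoms of [18] have this form. Let $B_d^{\rm ridge}$ be the corresponding infimum.

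**Lemma 3.4.** *If $\liminf_dB^{\rm ridge}_d(\kappa)<b<\infty$, then $\kappa$ extends analytically to the strip $|\operatorname{Re}t|<1$, and there*
$$
|\kappa(t)|\le b\,\frac{|1-t^2|^{1/2}}{(1-(\operatorname{Re}t)^2)^{1/2}} . \tag{3.6}
$$

*Proof.* Take ridge schemes with $|\varphi|^2\le b$ along a sequence $d\to\infty$. An independent uniform rotation does not change the kernel. After rescaling $\varphi$, we may therefore write $\psi(x)=\varphi(\sqrt d\langle v,x\rangle)$, with $v$ uniform on the sphere and independent of $\varphi$. Put $H_d(u,u')=\mathbb E\,\varphi(u)\overline{\varphi(u')}$, so that $|H_d|\le b$.

The density of $\sqrt d\,(v_1,v_2)$ is proportional to $(1-|z|^2/d)_+^{(d-4)/2}$. By Scheffé's lemma it converges in $L^1$ to the standard Gaussian density. Thus, for real $|t|<1$,
$$
\kappa(t)=\lim_d\iint H_d\,m_t,\qquad
m_t(u,u')=\frac{\exp\!\Big(-\frac{(u+u')^2}{4(1+t)}-\frac{(u-u')^2}{4(1-t)}\Big)}{2\pi\sqrt{1+t}\,\sqrt{1-t}} .
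$$
In the strip, $\operatorname{Re}\frac1{1\pm t}=\frac{1\pm\operatorname{Re}t}{|1\pm t|^2}>0$. So the integrals are analytic in $t$, and a Gaussian integration gives
$$
\iint|m_t|=|1-t^2|^{1/2}\,(1-(\operatorname{Re}t)^2)^{-1/2}.
$$
Vitali's theorem yields the extension and the bound. ∎

**Lemma 3.5.** *For each $L\ge1$ there is $x\in(-1,1)$ such that $K^{(L)}$ and $\Theta^{(L)}$ continue analytically along $\{x+iy:y\ge0\}$, and the modulus of each, divided by $y$, tends to infinity.*

*Proof.* On $(-1,1)$ write $K^{(l)}=\cos\theta_l$ with $\theta_l\in(0,\pi)$. Then (3.1) becomes
$$
K^{(l+1)}=\Big(1-\frac{\theta_l}\pi\Big)\cos\theta_l+\frac{\sin\theta_l}\pi,\qquad
\Theta^{(l+1)}=\Big(1-\frac{\theta_l}\pi\Big)\Theta^{(l)}+K^{(l+1)} . \tag{3.7}
$$

We show by induction that $\theta_0,\dots,\theta_l$ continue along the half-line above $x$ for all but countably many $x$. The function $\theta_0=\arccos$ is analytic in the whole strip. For the inductive step, fix an integer $Y\ge1$. The set of $x$ for which $\theta_0,\dots,\theta_l$ continue along $[x,x+iY]$ is open. For each of its components $I$, formula (3.7) defines $K^{(l+1)}$ as a nonconstant analytic function near $I+i[0,Y]$. It takes the values $\pm1$ at only countably many points, and $\theta_{l+1}$ continues along every vertical segment that avoids them. Taking the union of the exceptional sets over $I$ and $Y$ completes the induction.

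Fix a nonexceptional $x$ and let $y\to\infty$. If $|\cos\theta_l|\to\infty$, then $|\operatorname{Im}\theta_l|\to\infty$ and $|\tan\theta_l|\to1$. In that case (3.7) gives
$$
K^{(l+1)}=(1+o(1))\,(1-\theta_l/\pi)\,K^{(l)},\qquad|1-\theta_l/\pi|\to\infty .
$$
Starting from $K^{(0)}=x+iy$, we get $|K^{(L)}|/y\to\infty$. The second formula in (3.7) then gives $\Theta^{(l)}=(l+1+o(1))K^{(l)}$ by induction. ∎

**Theorem 3.6 (Depth separation in the feature bound).** *There is an absolute constant $C$ such that the following hold.*

1. *For every $d\ge3$,*
$$
\tfrac d4\le B_d(K^{(1)})\le\tfrac d4+C,\qquad \tfrac d4\le B_d\big(\tfrac12\Theta^{(1)}\big)\le\tfrac d4+C .
$$
2. *For every $d\ge3$ and $L\ge2$,*
$$
B_d(K^{(L)})\le C,\qquad B_d\big(\tfrac1{L+1}\Theta^{(L)}\big)\le C .
$$
3. *For every $L\ge2$, both kernels have projection schemes in which $\sup|F|$ and $\mathbb EN$ are finite and depend only on $L$.*
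4. *For every $L\ge1$, both kernels satisfy $B_d^{\rm ridge}\to\infty$ as $d\to\infty$.*

*Proof.* Both $K^{(1)}$ and $\frac12\Theta^{(1)}=\frac12(tR'+R)$ have odd part $t/2$. The lower bounds in (1) follow from (2.1) and Lemma 2.1(4). For the upper bounds, combine (2.1) with Lemma 3.3 for the even part, using Lemma 2.1(1).

Assertion (3) follows by adding the two parity parts in Lemma 3.3.

For (2), apply (3) with $L=2$. Since $K^{(L)}=K^{(2)}\circ K^{(L-2)}$, Lemma 2.1(3) gives $B_d(K^{(L)})\le C$ for all $L\ge2$. Next, $R'=\frac12+\frac12\cdot\frac2\pi\arcsin$ is an equal mixture of the kernels of the features $1$ and $\operatorname{sign}\langle w,x\rangle$. Hence $B_d(R'\circ K^{(L-1)})\le1$. By (3.1) and Lemma 2.1,
$$
B_d(\Theta^{(L)})\le B_d(\Theta^{(L-1)})+C ,
$$
and induction from $L=2$ proves the bound for the NTK.

Finally, the right side of (3.6) is $O(y)$ on each vertical half-line. By uniqueness of analytic continuation, Lemmas 3.4 and 3.5 give (4). ∎

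**Remark 3.7 (Comparison with NTK sketches).** A feature from Theorem 3.6(3) is evaluated in expected time $O_L(\operatorname{nnz}(x))$, where $\operatorname{nnz}$ counts nonzero coordinates. By Hoeffding's inequality, $O_L(\epsilon^{-2}\log(1/\delta))$ independent copies estimate a given kernel value within $\epsilon$, with probability $1-\delta$ and without bias. At fixed depth, the random features of [19] use width of order $\epsilon^{-4}$, and the running time of its sketch has a term of order $\epsilon^{-6.7}$.

On the other hand, the bounds of [19] are explicit polynomials in $L$, and we have not tracked the dependence on $L$ in (3). We also count only the cost of evaluating a sampled feature. The mixture weights and normalizing constants depend on $L$ alone, and we do not analyze their numerical computation.

## 4. A Dichotomy for General Dot-Product Kernels

We now show that, for a large class of kernels, a polynomial parity part is the only obstruction. The results of this section concern the bound alone, and not the cost of evaluation.

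**Assumptions.** Each parity part of $\kappa\in\mathcal K$ satisfies one of the following, with $k$ restricted to its parity class.

- (A1) It is a polynomial, possibly zero.
- (A2) For some $A>0$, $a_k\ge k^{-A}$ for all large $k$, and $\sum a_k\log(k+1)<\infty$.
- (A3) For some $A>0$ and $\alpha\in(0,1)$, $a_k\ge e^{-Ak^\alpha}$ for all large $k$, and $\sum a_kk^{\alpha/(1-\alpha)}<\infty$.

Give the sphere its uniform probability measure. Let $Q_l$ be the Gegenbauer polynomial of degree $l$ for $S^{d-1}$, with $Q_l(1)=1$. By Schoenberg's theorem [16], $t^k$ is a convex combination of $Q_0,\dots,Q_k$. Hence
$$
\kappa=\sum_l\mu_lQ_l,\qquad 0\le\mu_l\le\sum_{k\ge l}a_k,\qquad\sum_l\mu_l=\kappa(1). \tag{4.1}
$$

**Lemma 4.1.** *Let $\kappa\in\mathcal K$, let $p\ge1$ be an integer, and put $\tau=\sum_{l>p}\big(d^l\sum_{k\ge l}a_k\big)^{1/2}$. Then*
$$
\sqrt{\frac{\kappa(1)-\kappa(0)}2}\le\tau+p\sqrt{\frac2{d-1}}\,\Big(\sqrt{B_d(\kappa)}+\tau\Big).
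$$

*Proof.* Let $\psi$ be a scheme with $|\psi|^2\le b$, and let $\psi_l$ be its projection onto the spherical harmonics of degree $l$. Then $\mathbb E\|\psi_l\|_2^2=\mu_l$. That space has dimension at most $d^l$, so the addition formula gives $\|\psi_l\|_\infty\le d^{l/2}\|\psi_l\|_2$. Put $P=\sum_{l\le p}\psi_l$. By (4.1) and Minkowski's inequality,
$$
(\mathbb E\|\psi-P\|_\infty^2)^{1/2}\le\tau,\qquad(\mathbb E\|P\|^2_\infty)^{1/2}\le\sqrt b+\tau .
$$

On each great circle, the real and imaginary parts of $P$ are trigonometric polynomials of degree at most $p$. By Bernstein's inequality their slopes are at most $p\|P\|_\infty$. The Poincaré inequality on the sphere then gives
$$
\operatorname{Var}_xP\le\frac{2p^2\|P\|_\infty^2}{d-1}.
$$
On the other hand, $\iint\langle x,y\rangle^k\,dx\,dy\le1/d$ for $k\ge1$, and so
$$
\mathbb E\operatorname{Var}_x\psi=\kappa(1)-\iint\kappa(\langle x,y\rangle)\,dx\,dy\ge\tfrac12\big(\kappa(1)-\kappa(0)\big).
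$$
Apply the triangle inequality for $(\mathbb E\operatorname{Var}_x)^{1/2}$ to $\psi=(\psi-P)+P$. ∎

**Lemma 4.2.** *If $\kappa\in\mathcal K$ is a polynomial of degree $p\ge1$, then*
$$
\frac{\kappa(1)-\kappa(0)}{4p^2}\,(d-1)\le B_d(\kappa)\le C\kappa(1)\,d\log(p+1).
$$

*Proof.* The lower bound is Lemma 4.1 with $\tau=0$.

For the upper bound, by (4.1) and Lemma 2.1(1), it suffices to treat $Q_l$ with $1\le l\le p$. Let $Z$ be the Gaussian spherical harmonic with covariance $Q_l$. By Bernstein's inequality, $\|Z\|_\infty$ is at most twice the maximum of $|Z|$ on a geodesic $1/(2l)$-net. There is such a net with at most $(Cl)^d$ points. Hence
$$
\mathbb E\|Z\|_\infty^2\le Cd\log(l+1),\qquad\mathbb E\|Z\|_2^2=1 .
$$
Some harmonic $Y$ of degree $l$ therefore has $\|Y\|_2=1$ and $\|Y\|^2_\infty\le Cd\log(l+1)$.

Let $\psi(x)=Y(Ux)$ with $U$ uniform in $O(d)$. Its covariance is rotation invariant, is a harmonic of degree $l$ in $x$, and equals $1$ on the diagonal. So it is $Q_l(\langle x,y\rangle)$. ∎

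We turn to the dimension-free bound, beginning with the outer nonlinearity.

**Lemma 4.3.** *Let $J\ge1$ and $\Lambda\ge0$. There is an odd $\varphi\colon\mathbb R\to\mathbb R$ with $\varphi^2\le C_J(1+\Lambda)$ and*
$$
W_1(\varphi)=1,\qquad W_j(\varphi)=0\quad(1<j\le J),\qquad W_j(\varphi)\le e^{-\Lambda-2j}\quad(j>J).
$$

*Proof.* Inner products are taken in the Gaussian $L^2$ space, with orthonormal Hermite basis $h_j$; in particular $h_1(u)=u$. Bounded odd functions are dense among odd ones. So there are bounded odd $u_j$ with $\langle u_j,h_i\rangle=\delta_{ij}$ for all odd $i,j\le J$.

Let $v_T(u)=\max(-T,\min(u,T))$. For standard Gaussian $\xi$,
$$
\|v_T-h_1\|^2=\mathbb E(|\xi|-T)_+^2\le e^{-T^2/2}.
$$
Put
$$
v=v_T-\sum_{j\le J,\ j\text{ odd}}\langle v_T-h_1,h_j\rangle\,u_j .
$$
Then $|v|\le T+C_J$ and $\|v-h_1\|^2\le C_Je^{-T^2/2}$, and $v-h_1$ is orthogonal to $h_j$ for all $j\le J$. Now set
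$$
\varphi(u)=e\cdot\mathbb E\,v\big(u/e+\sqrt{1-e^{-2}}\,\xi\big).
$$
This multiplies the $j$-th Hermite coefficient by $e^{1-j}$, and the supremum norm by at most $e$. Take $T^2=2\Lambda+C_J'$ with $C_J'$ large. ∎

**Lemma 4.4.** *Let $\kappa\in\mathcal K$ and $J\ge1$. For $k\ge1$ with $a_k>0$, put*
$$
\Lambda_k=\sup_{j>J,\ j\text{ odd}}\Big(\log\frac{a_k}{a_{jk}}-j\Big)_+ ,
$$
*and put $\Lambda_k=0$ otherwise. Then, for every $d$ and every $g\in\mathcal K$ with $g(1)=1$,*
$$
B_d(\kappa\circ g)\le C_J\sum_ka_k(1+\Lambda_k).
$$

*Proof.* Assume the sum is finite. Let $\varphi_k$ be given by Lemma 4.3 with $\Lambda=\Lambda_k$, and let $\Phi_k(t)=\sum_jW_j(\varphi_k)t^j$. For $n\ge1$ define recursively
$$
c_n=a_n-\sum_{\substack{jk=n\\ j>J,\ j\text{ odd}}}c_kW_j(\varphi_k).
$$
Suppose $0\le c_k\le a_k$ for $k<n$. By the definition of $\Lambda_k$, the term with index $j$ is at most
$$
a_ke^{-\Lambda_k-2j}\le a_ne^{-j}.
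$$
Since $\sum_{j\ge3}e^{-j}<1$, we get $0\le c_n\le a_n$.

Comparing coefficients gives $\kappa(t)=a_0+\sum_{k\ge1}c_k\Phi_k(t^k)$, and therefore
$$
\kappa(g(t))=a_0+\sum_{k\ge1}c_k\,\Phi_k\big(g(t)^k\big).
$$
By the construction in Lemma 2.1(3), the kernel $\Phi_k(g^k)$ has a scheme with $|\psi|^2\le C_J(1+\Lambda_k)$. Apply Lemma 2.1(1). ∎

**Theorem 4.5 (Dichotomy for general $\kappa$).** *Suppose each parity part of $\kappa\in\mathcal K$ satisfies (A1), (A2) or (A3).*

1. *If one of the parity parts is a nonconstant polynomial, then $c_\kappa d\le B_d(\kappa)\le C_\kappa d$ for all $d\ge3$.*
2. *Otherwise, $B_d(\kappa)\le C_\kappa$ for all $d\ge3$. The same bound holds for $\kappa\circ g$, for every $g\in\mathcal K$ with $g(1)=1$.*

*Proof.* Consider a part satisfying (A2) or (A3), and choose $J$ so that its lower bound holds at all indices above $J$. For odd $j$, the index $jk$ has the parity of $k$. Under (A2),
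$$
\Lambda_k\le C+\sup_{j\ge1}\big(A\log(jk)-j\big)_+\le C+A\log k .
$$
Under (A3),
$$
\Lambda_k\le C+\sup_{j\ge1}\big(A(jk)^\alpha-j\big)_+\le Ck^{\alpha/(1-\alpha)} .
$$
In both cases $\sum a_k(1+\Lambda_k)<\infty$, so Lemma 4.4 applies. A constant part has a constant feature. Adding the two parts proves (2).

Together with Lemma 4.2, the same argument proves the upper bound in (1). The lower bound follows from Lemma 4.2 and Lemma 2.1(4). ∎

**Corollary 4.6.** *Let $\sigma$ be a Lipschitz activation with $\sigma(u)-\sigma(-u)=\gamma u$ for some $\gamma\ne0$. Suppose that, for some $A$, $W_k(\sigma)\ge e^{-A\sqrt k}$ for all even $k\ge2$. Let $f$ be the kernel $\sum W_k(\sigma)t^k$, normalized so that $f(1)=1$. Then $B_d(f)$ has order $d$, whereas the $L$-fold compositions satisfy*
$$
\sup_{d\ge3}\ \sup_{L\ge2}B_d(f^{\circ L})<\infty .
$$
*This applies to softplus, $\log(1+e^u)$, and to SiLU, $u/(1+e^{-u})$.*

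*Proof.* Write $f=\sum a_kt^k$. Its odd part is $a_1t\ne0$, and $f'(1)<\infty$ because $\sigma$ is Lipschitz. So its even part satisfies (A3) with $\alpha=\frac12$, and Theorem 4.5(1) applies.

Next,
$$
f\circ f\succeq a_1f+a_2f^2\succeq(a_1+2a_1a_2t)\,f_{\rm even},\qquad(f\circ f)'(1)=f'(1)^2<\infty .
$$
Both parity parts of $f\circ f$ thus satisfy (A3). Apply Theorem 4.5(2) with $g=f^{\circ(L-2)}$.

Softplus and SiLU are Lipschitz and have $\gamma=1$. The Fourier transform $\rho$ of $\sigma''$ is $h(\omega)=\pi\omega/\sinh\pi\omega$ for softplus, and $h(\omega)-\omega h'(\omega)$ for SiLU. In both cases $\rho(\omega)\ge h(\omega)\ge e^{-\pi|\omega|}$. For even $k\ge2$, Gaussian integration by parts gives
$$
\sqrt{k!\,W_k(\sigma)}=|\mathbb E\,\sigma^{(k)}(\xi)|=\frac1{2\pi}\int\omega^{k-2}\rho(\omega)e^{-\omega^2/2}d\omega .
$$
Restricting to $\sqrt k\le\omega\le\sqrt k+1$ bounds this below by $(k/e)^{k/2}e^{-C\sqrt k}$. Stirling's formula finishes the proof. ∎

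**Remark 4.7 (A decay assumption is needed).** Neither parity part of $\kappa(t)=\sum e^{-k^2}t^k$ is a polynomial. Yet in Lemma 4.1 with $p=\lceil2\log d\rceil$ we have $\tau\to0$, so $B_d(\kappa)\ge c\,d/\log^2d$. The conclusion of Theorem 4.5 therefore does not extend to all of $\mathcal K$.
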